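# Lipschitz Stability of Near-Best Rational Chebyshev Approximation of Type (m, n) with m ≥ n − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Chebyshev approximation by rational functions depends discontinuously on the approximated function. We show that, for $n\ge1$ and $m\ge n-1$, there is a globally Lipschitz mapping from the continuous functions on a compact interval onto the rational functions of type $(m,n)$ whose error is at most $Cn$ times the minimal error. Here $C$ is absolute, and the Lipschitz constant is bounded by a polynomial in $m$ and $n$. The order $n$ is exact: for these types, every uniformly continuous method loses a factor of at least $n+1$. The construction rests on a Lipschitz retraction of the bounded infinite Hankel matrices onto those of rank at most $n$, which is near-best up to an absolute constant. The types with $m<n-1$ are not covered.

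## 1. Introduction

Let $S$ be a non-degenerate compact interval, and let $C(S)$ be the space of real continuous functions on $S$ with the norm $\|\cdot\|_\infty$. Denote by $\mathcal P_k$ the real polynomials of degree at most $k$, with $\mathcal P_{-1}:=\{0\}$, and put

$$\mathcal R_{m,n}:=\{p/q\mid p\in\mathcal P_m,\ q\in\mathcal P_n,\ q>0\text{ on }S\},\qquad E_{m,n}(x):=\inf_{r\in\mathcal R_{m,n}}\|x-r\|_\infty .$$

**DEFINITION 1.1.** A mapping $\Phi$ from a subset of $C(S)$ into $\mathcal R_{m,n}$ is *near-best with factor* $\kappa$ if $\|x-\Phi(x)\|_\infty\le\kappa E_{m,n}(x)$ for all $x$ in its domain.

A near-best mapping on $C(S)$ is a retraction onto $\mathcal R_{m,n}$. Conversely, a retraction with Lipschitz constant $L$ is near-best with factor $1+L$.

The factor $\kappa=1$ gives the metric projection. H. Maehly and Ch. Witzgall [9] proved its continuity at normal points, and H. Werner [16] showed that it is discontinuous at every non-normal point outside $\mathcal R_{m,n}$. E. W. Cheney and H. L. Loeb [4] treated generalized rational functions. B. Brosowski and C. Guerreiro [3] allowed all data of the problem to vary, and their sufficient conditions for stability of the solutions again require normality.

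One may therefore ask how much accuracy has to be given up to obtain stability at all functions. For mere continuity, an arbitrarily small additive loss suffices, by a theorem of S. V. Konyagin [7]. Continuity, however, gives no bound on the effect of a perturbation; compare the discussion of Lipschitz stability by A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk [5]. K. S. Ryutin [13] proved, for a large class of rational families, that uniformly continuous near-best mappings do not exist when $\kappa$ is close to $1$. The Lipschitz retractions known to us, also due to Ryutin [12], concern families with one free pole such as $\mathcal R_{0,1}$. A survey is given in [2].

The usual tool in this subject is the identity

$$\frac{\sum t_ip_i}{\sum t_iq_i}=\sum_i\frac{t_iq_i}{\sum_j t_jq_j}\cdot\frac{p_i}{q_i},\tag{1.1}$$

which appears, for instance, in [3, Lemma 4.3]. It shows that a mean of coefficient vectors is a pointwise mean of the functions. The following example shows why it does not give Lipschitz estimates by itself.

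**EXAMPLE 1.2.** Let $S=[0,1]$ and $u_b(s):=b/(s+b)$. For $0<b<b'\le1$, the means (1.1) of $u_b$ and $u_{b'}$ are the functions $u_c$ with $b\le c\le b'$. Since $\|\partial u_c/\partial c\|_\infty=1/(4c)$, they form a curve of length $\frac14\log(b'/b)$. Its end points have distance less than $1$.

Our main results are proved in Sections 6 and 7. Let $n\ge1$ and $m\ge n-1$.

(i) There are absolute constants $A,C$ and a mapping $\Phi:C(S)\to\mathcal R_{m,n}$ such that, for all $x,y\in C(S)$,

$$\|x-\Phi(x)\|_\infty\le Cn\,E_{m,n}(x),\qquad \|\Phi(x)-\Phi(y)\|_\infty\le(2n)^A(m-n+2)^{3/2}\|x-y\|_\infty .$$

(ii) If a uniformly continuous mapping of the closed unit ball of $C(S)$ into $\mathcal R_{m,n}$ is near-best with factor $\kappa$, then $\kappa\ge n+1$. For $m=n-1$ one even has $\kappa\ge2n+1$.

Thus, for these types, the loss forced by uniform stability is of exact order $n$, and at this order one already obtains a global Lipschitz estimate. No normality is assumed, and the poles may be arbitrarily close to $S$. A factor $Cn$ leaves geometric and root-exponential rates of convergence unchanged.

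Statement (i) is derived from the following result of Section 5, which is a stable form of Hankel norm approximation.

(iii) There is a retraction $\Psi$ of the bounded real or complex infinite Hankel matrices onto those of rank at most $n$. In the operator norm its error is at most $125$ times the minimal error, and its Lipschitz constant is at most $(2n)^A$.

Section 2 collects the facts on Hankel matrices that we need. In Section 3 we construct coverings of bounded multiplicity. Their use in a Whitney-type partition of unity follows U. Lang and T. Schlichenmaier [8]. Section 4 overcomes the difficulty of Example 1.2. The analogue of (1.1) holds for arbitrary symbols of the Hankel matrices, and we choose symbols which nearly agree on the long ranges of scales through which a pole may have to travel. The weights $t_i$ are then found by a scaling of the kind studied by R. Sinkhorn [14]. The passage from the interval to Hankel matrices is the one used in the Carathéodory–Fejér method of L. N. Trefethen and M. H. Gutknecht [15].

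We do not know whether $\mathcal R_{m,n}$ is a Lipschitz retract of $C(S)$ when $m<n-1$. For such types, (i) gives an error of at most $CnE_{m,n}(x)$, but with values in $\mathcal R_{n-1,n}$. We have not optimized $A$ and $C$, and we make no claim about the cost of computing $\Phi$.

## 2. On Hankel Matrices of Finite Rank

Fix $n\ge1$. The letter $C$ denotes absolute constants. A number is called *moderate* if it depends only on $n$ and lies between $1$ and $(2n)^A$ for an absolute $A$. We write $\alpha\lesssim\beta$ if $\alpha\le K\beta$ with a moderate $K$.

Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, $\sigma$ the normalized arc length, and $\mathbb H^2,\mathbb H^\infty$ the Hardy spaces. Let $\mathfrak H$ be the space of Hankel matrices $H=(h_{j+k})_{j,k\ge0}$ which are bounded on $\ell^2$, with entries in a fixed field $\mathbb R$ or $\mathbb C$. We write $\|H\|$ for the operator norm and $\|H\|_p$ for the Schatten norms. Put

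$$X:=\{H\in\mathfrak H\mid \operatorname{rank}H\le n\},\qquad d(H):=\operatorname{dist}(H,X).$$

The set $X$ is closed.

For $g\in L^\infty(\mathbb T)$ let $\Gamma(g)$ be the Hankel matrix with $h_k=\int gz^{k+1}d\sigma$. We call $g$ a *symbol* of $H=\Gamma(g)$ and identify $H$ with the bilinear form

$$H(u,v)=\int guvz\,d\sigma,\qquad u,v\in\mathbb H^2 .$$

We have $\|\Gamma(g)\|\le\|g\|_\infty$, and $\Gamma(g)=0$ if and only if $g\in\mathbb H^\infty$. By Nehari's theorem [10, Chap. 1], every bounded Hankel matrix $H$ has a symbol with $\|g\|_\infty=\|H\|$.

For a finite list $Z$ of points of $\mathbb D$, with repetitions allowed, define on $\mathbb T$

$$B_Z:=\prod_{a\in Z}\frac{z-a}{1-\bar az},\quad Q_Z:=\prod_{a\in Z}|z-a|^2,\quad P_Z:=\sum_{a\in Z}\frac{1-|a|^2}{|z-a|^2},\quad \mu_Z:=\sum_{a\in Z}\frac1{|z-a|}.$$

For a list consisting of one point $a$ we write $B_a$ and $P_a$.

We call $Z$ a *pole list* of $H=\Gamma(g)$ if $B_Zg\in\mathbb H^\infty$. This does not depend on the symbol. Concatenating pole lists of two matrices gives a pole list of their sum and of their difference. If $Z$ has length $N$, then $z^NQ_Z=\prod_{a\in Z}(z-a)(1-\bar az)$, and therefore

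$$Z\text{ is a pole list of }\Gamma(g)\iff z^NQ_Z\,g\in\mathbb H^\infty.\tag{2.1}$$

By Kronecker's theorem [10, Chap. 1], $H$ has rank at most $n$ if and only if it has a pole list of length $n$. If $H$ is real, this list can be chosen invariant under conjugation, and then $Q_Z(\bar z)=Q_Z(z)$. By the Fejér–Riesz theorem, every strictly positive trigonometric polynomial of degree at most $n$ is a positive multiple of some $Q_Z$ with $Z$ of length $n$.

For $a,b\in\mathbb D$ put

$$k_a(z):=\frac{(1-|a|^2)^{1/2}}{1-\bar az},\qquad w_a(H):=H(k_a,k_a),\qquad \beta(a,b):=\frac{(1-|a|^2)(1-|b|^2)}{|1-\bar ab|^2}.$$

Since $k_a$ is a unit vector, $|w_a(H)|\le\|H\|$.

**LEMMA 2.1.** *If $Z$ is a pole list of $H=\Gamma(g)$, then*

$$\|H\|\le\int|g|P_Z\,d\sigma\qquad\text{and}\qquad|w_a(H)|\le\|H\|\sum_{b\in Z}\beta(a,b).$$

*Proof.* The form $H(u,v)$ vanishes if $u$ or $v$ lies in $B_Z\mathbb H^2$. Hence it is unchanged when $u,v$ are projected onto $\mathcal K:=(B_Z\mathbb H^2)^\perp$. If $Z=(a_1,\dots,a_N)$, the functions $k_{a_j}B_{a_1}\cdots B_{a_{j-1}}$ form an orthonormal basis of $\mathcal K$. So every unit vector $u\in\mathcal K$ satisfies $|u|^2\le P_Z$ on $\mathbb T$, which gives the first inequality. The projection of $k_a$ onto $\mathcal K$ has squared norm

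$$1-|B_Z(a)|^2=1-\prod_{b\in Z}(1-\beta(a,b))\le\sum_{b\in Z}\beta(a,b),$$

which gives the second. ∎

**PROPOSITION 2.2.** *There are a countable set $\Lambda\subset\mathbb D$ and an absolute constant $C_0\ge1$ such that every complex Hilbert–Schmidt Hankel matrix satisfies*

$$\sum_{a\in\Lambda}|w_a(H)|^2\le C_0\|H\|_2^2,\qquad \|H\|^2\le C_0\|H\|_2\,\sup_{a\in\Lambda}|w_a(H)|.\tag{2.2}$$

*Proof.* Put $f(z):=\sum(k+1)h_kz^k$, so that $w_a(H)=(1-|a|^2)f(\bar a)$. By Peller's theorem [10, Chap. 6], for $1<p<\infty$ the quantity $\|H\|_p^p$ is equivalent to the area integral

$$\int_{\mathbb D}|f(z)|^p(1-|z|^2)^{p-2}\,dA(z).$$

By the sampling theorem for weighted Bergman spaces ([6]; see also [17, Chap. 4]), this integral, when finite, is equivalent to $\sum_{a\in\Lambda}(1-|a|^2)^p|f(\bar a)|^p$, provided $\Lambda$ is separated and sufficiently dense in the hyperbolic metric. Fix one $\Lambda$ which serves for $p=2$ and $p=4$. The first inequality is the case $p=2$. The second follows from the first and from $\|H\|^4\le\|H\|_4^4\le C_0\sum_{a\in\Lambda}|w_a(H)|^4$. ∎

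We note two consequences. With $M:=C_0\sqrt{2n}$,

$$\|H\|\le M\sup_{a\in\Lambda}|w_a(H)|\qquad\text{if }\operatorname{rank}H\le2n.\tag{2.3}$$

Further, the Hankel form $(1-|b|^2)u(b)v(b)$ has Hilbert–Schmidt norm $1$, and for it $|w_a|=\beta(a,b)$. Hence

$$\#\{a\in\Lambda\mid\beta(a,b)>\eta\}\le C_0\eta^{-2}\qquad(b\in\mathbb D,\ \eta>0).\tag{2.4}$$

## 3. Covering Properties of X

For $h>0$ and $J\in\mathbb N$ consider the grids $G_j:=h(j+J\mathbb Z)$, $j=1,\dots,J$. Their open $h/2$-neighborhoods are disjoint. Therefore any set of fewer than $J$ real numbers has distance at least $h/2$ from one of the grids. We use this observation twice.

**LEMMA 3.1.** *There is a moderate $K_1$ with the following property. For every $\delta>0$ there is a mapping $\rho:X\to X$ with $\|\rho(R)-R\|\le K_1\delta$ which takes at most $K_1$ values on each subset of $X$ of diameter at most $\delta$.*

*Proof.* Put $\eta:=1/(4nM)$. For $a\in\Lambda$ let $X_a$ be the set of all $R\in X$ having a pole list of length at most $n$ whose points $b$ all satisfy $\beta(a,b)\le\eta$. This set contains $0$. Put $f_a(R):=\operatorname{dist}(R,X_a)$. By (2.4), for each $R\in X$ there are at most $nC_0\eta^{-2}$ points $a$ with $f_a(R)>0$.

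Let $J$ be the least integer greater than $3nC_0\eta^{-2}$, and let $h:=3\delta$. For $R\in X$ choose $j=j(R)$ such that $f_a(R)$, $\operatorname{Re}w_a(R)$, and $\operatorname{Im}w_a(R)$ have distance at least $h/2$ from $G_j$ whenever $f_a(R)>0$. The *label* of $R$ consists of

- the number $j$;
- the set $\Lambda_R:=\{a\in\Lambda\mid f_a(R)>hj\}$;
- for each $a\in\Lambda_R$, the components of $\mathbb R\setminus G_j$ containing $\operatorname{Re}w_a(R)$ and $\operatorname{Im}w_a(R)$.

The functions $f_a$ and $w_a$ are $1$-Lipschitz, $hj\in G_j$, and $\delta<h/2<hj$. So two elements at distance at most $\delta$ with the same $j$ have the same label. Hence at most $J$ labels occur on a set of diameter at most $\delta$.

Now let $R,R'$ have the same label. For $a\in\Lambda_R$ we have $|w_a(R-R')|\le2hJ$. For $a\notin\Lambda_R$ choose $W,W'\in X_a$ within distance $2hJ$ of $R,R'$, respectively. Lemma 2.1 gives $|w_a(W-W')|\le2n\eta\|W-W'\|$. Thus, in both cases,

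$$|w_a(R-R')|\le4hJ+\frac{\|R-R'\|+4hJ}{2M}.$$

By (2.3) this implies $\|R-R'\|\le12hJM=36JM\delta$. Choose one representative for each label, and let $\rho(R)$ be the representative of the label of $R$. Then $K_1:=36JM$ has the required properties. ∎

Next we replace the moderate bound for the diameters by an absolute one. This step is needed to obtain the factor $Cn$ in the final result.

**PROPOSITION 3.2.** *There is a moderate $K_0$ with the following property. For every $\delta>0$, the set $Y:=\{H\in\mathfrak H\mid d(H)<\delta\}$ has a partition into cells of diameter at most $5\delta$ such that each subset of $Y$ of diameter at most $\delta/K_0$ meets at most $K_0$ cells.*

*Proof.* For $H\in Y$ choose $R(H)\in X$ with $\|H-R(H)\|<\delta$. Put $V(H):=\rho(R(H))$, where $\rho$ is given by Lemma 3.1 for $3\delta$. Then $V$ takes at most $K_1$ values on each subset of $Y$ of diameter at most $\delta$, and

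$$\|R(H)-V(H)\|_2\le L\delta,\qquad L:=3K_1\sqrt{2n}.$$

Call a Hilbert–Schmidt matrix $U\in\mathfrak H$ *admissible* for $H$ if $\|H-V(H)-U\|\le2\delta$. The admissible matrices form a closed convex subset of a Hilbert space, and this subset contains $R(H)-V(H)$. Let $U(H)$ be its element of least Hilbert–Schmidt norm. Then $\|U(H)\|_2\le L\delta$.

We claim that, for $0<\varepsilon\le1$,

$$V(H)=V(H')\ \text{ and }\ \|H-H'\|\le\varepsilon\delta\quad\Longrightarrow\quad\|U(H)-U(H')\|_2\le4\sqrt\varepsilon\,L\delta.\tag{3.1}$$

Write $U:=U(H)$, $U':=U(H')$, and $W:=(1-\varepsilon)U+\varepsilon(R(H)-V(H))$. Since $\|H-V(H)-W\|\le(2-\varepsilon)\delta$, the matrix $W$ is admissible for $H'$. Hence

$$\|U'\|_2\le\|W\|_2\le\|U\|_2+\varepsilon L\delta .$$

By symmetry, $\|U\|_2\le\|U'\|_2+\varepsilon L\delta$. The minimality of $U'$ in a convex set and the bound $\|W\|_2\le L\delta$ now give

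$$\|W-U'\|_2^2\le\|W\|_2^2-\|U'\|_2^2\le4\varepsilon L^2\delta^2 .$$

Since $\|W-U\|_2\le2\varepsilon L\delta$, the claim follows.

Call the numbers $\operatorname{Re}w_a(U(H))$ and $\operatorname{Im}w_a(U(H))$, $a\in\Lambda$, the *coordinates* of $H$, and put $\theta:=\delta/(10C_0L)$. By (2.2), at most $400C_0^3L^4$ coordinates have modulus at least $\theta/2$. Let $J$ be the least integer greater than this bound, let $h:=\theta/J$, and put $G_j':=G_j\setminus(-\theta,\theta)$. For some $j=j(H)$, all coordinates of $H$ have distance at least $h/2$ from $G_j'$, because for the coordinates of modulus less than $\theta/2$ this holds automatically.

Put $H$ and $H'$ in the same cell if $V(H)=V(H')$, $j(H)=j(H')$, and corresponding coordinates lie in the same component of $\mathbb R\setminus G_j'$. These components have length at most $3\theta$. So for $H,H'$ in one cell, $|w_a(U-U')|\le5\theta$ for all $a\in\Lambda$, and (2.2) gives

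$$\|U-U'\|^2\le C_0\cdot2L\delta\cdot5\theta=\delta^2 .$$

Therefore $\|H-H'\|\le5\delta$.

Finally, let $\varepsilon:=(100C_0L^2J)^{-2}$, so that $4\sqrt\varepsilon L\delta<h/2$. By (3.1), on a set of diameter at most $\varepsilon\delta$ the cell of $H$ is determined by $V(H)$ and $j(H)$. Such a set meets at most $K_1J$ cells. Take $K_0:=\max\{1/\varepsilon,K_1J\}$. ∎

## 4. Continuity Properties of Weighted Means

Let $F$ be a finite non-empty index set. For $i\in F$ let $R_i\in X$ have the pole list $Z_i$ of length $n$. Write $Q_i:=Q_{Z_i}$, let $Z_F$ be the concatenation of the lists $Z_i$, and put $\mu_F:=\mu_{Z_F}$. For a probability vector $t=(t_i)_{i\in F}$ define

$$Q:=\sum_{i\in F}t_iQ_i,\qquad\pi_i:=\frac{t_iQ_i}{Q}.\tag{4.1}$$

The functions $\pi_i$ are non-negative and have sum $1$. A dot will denote differentiation with respect to a real parameter.

**LEMMA 4.1.** *Let $g_i$ be any symbol of $R_i$, $i\in F$. Then:*

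(i) *$\Gamma(\sum\pi_ig_i)$ has rank at most $n$.*

(ii) *If $t$ depends differentiably on a parameter, then*

$$\Big\|\Gamma\Big(\sum\dot\pi_ig_i\Big)\Big\|\le12n\int\Big|\sum\dot\pi_ig_i\Big|\,\mu_F\,d\sigma .$$

*Proof.* Let $Z$ be a list of length $n$ such that $Q$ is a positive multiple of $Q_Z$.

(i) We have $z^nQ\sum\pi_ig_i=\sum t_iz^nQ_ig_i\in\mathbb H^\infty$. By (2.1), $Z$ is a pole list.

(ii) We have

$$z^{2n}Q^2\dot\pi_ig_i=z^n(\dot t_iQ-t_i\dot Q)\cdot z^nQ_ig_i\in\mathbb H^\infty .$$

So $Z$, taken twice, is a pole list of $\Gamma(\sum\dot\pi_ig_i)$. By Lemma 2.1 it suffices to prove $P_Z\le6n\mu_F$.

Consider the polynomials $p_i(z):=\prod_{a\in Z_i}(z-a)(1-\bar az)$. Fix $\zeta\in\mathbb T$ and let $|z-\zeta|\le1/(3\mu_F(\zeta))$. Then $p_i(z)/p_i(\zeta)$ is a product of factors $1+\xi$ with $\sum|\xi|\le2/3$. Since $e^{2/3}-1<1$, this quotient has positive real part. As $\zeta^{-n}p_i(\zeta)=Q_i(\zeta)>0$, it follows that $\sum t_ip_i(z)\ne0$.

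Every $b\in Z$ is a zero of $\sum t_ip_i$. Hence $|b-\zeta|>1/(3\mu_F(\zeta))$, and so $P_b(\zeta)\le2/|\zeta-b|\le6\mu_F(\zeta)$. ∎

The integral of $\mu_F$ grows logarithmically when a pole approaches $\mathbb T$. This is the logarithm of Example 1.2. The next lemma removes it by a choice of symbols.

**LEMMA 4.2.** *For every list $Z$ of length $N\ge1$ there is a probability measure $\nu_Z$ on $\mathbb T$ such that each Hankel matrix $H$ with pole list $Z$ has a symbol $e$ with*

$$\|e\|_\infty\le2\|H\|\qquad\text{and}\qquad|e|\,\mu_Z\,d\sigma\le CN^4\|H\|\,d\nu_Z .$$

*Proof.* We first construct a non-zero $\Omega\in\mathbb H^\infty$ with

$$|\Omega|\le1,\qquad\int|1-\Omega|P_Z\,d\sigma\le\frac12,\qquad\int|\Omega|\mu_Z\,d\sigma\le CN^4.\tag{4.2}$$

For $c\in\mathbb D$ and $y>0$ we have $\sigma\{\zeta\mid|\zeta-c|<y\}\le Cy$. Hence, for every non-increasing function $f\ge0$,

$$\int f(|\zeta-c|)\,d\sigma(\zeta)\le C\int_0^2f(y)\,dy.\tag{4.3}$$

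For $a,b\in\mathbb D$ the function

$$u_{ab}(z):=1-\overline{B_a(b)}B_a(z)=\frac{(1-|a|^2)(1-\bar bz)}{(1-a\bar b)(1-\bar az)}$$

has positive real part on the closed disc. With principal square roots and a number $\lambda>0$ to be chosen, put

$$v_a:=u_{a0}^{-1/2}+\sum_{b\in Z}u_{ab}^{-1/2},\qquad G:=\lambda\sum_{a\in Z}\frac1{v_a},\qquad\Omega:=\frac G{1+G}.$$

The sector $|\arg w|<\pi/4$ is closed under addition and inversion, and in it $\operatorname{Re}w\ge|w|/\sqrt2$. Therefore $|\Omega|\le\min\{1,|G|\}$ and, for all $a,b\in Z$,

$$|1-\Omega|\le\frac{\sqrt2\,|v_a|}\lambda,\qquad\frac1{|v_a|}\le\sqrt2\,\min\{|u_{a0}|,|u_{ab}|\}^{1/2}.\tag{4.4}$$

The mapping $B_a$ carries $P_a\,d\sigma$ to $d\sigma$. By (4.3), $\int|u_{ab}|^{-1/2}P_a\,d\sigma\le C$ for all $a,b\in\mathbb D$. The first inequality in (4.4) now gives $\int|1-\Omega|P_Z\,d\sigma\le CN^2/\lambda$. We take for $\lambda$ an absolute multiple of $N^2$ which makes this at most $1/2$.

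For the last inequality in (4.2), fix $a,b\in Z$ and put $\varepsilon:=1-|a|^2$. On $\mathbb T$ we have $|u_{a0}(\zeta)|=\varepsilon/|\zeta-a|\le2$. Since $|1-a\bar b|\ge\varepsilon/2$, we also have $|u_{ab}(\zeta)|\le2|u_{a0}(\zeta)||\zeta-b|/\varepsilon$. Thus (4.4) yields

$$\frac1{|v_a(\zeta)|\,|\zeta-b|}\le2\sqrt2\,f_1(|\zeta-a|)\,f_2(|\zeta-b|),$$

where

$$f_1(y):=\min\{1,\varepsilon/y\}^{1/2},\qquad f_2(y):=y^{-1}\min\{1,y/\varepsilon\}^{1/2}.$$

Both functions are non-increasing, so $f_1(y)f_2(y')\le(f_1f_2)(y)+(f_1f_2)(y')$. Moreover,

$$\int_0^\infty f_1f_2\,dy=\int_0^\infty\min\{y/\varepsilon,\varepsilon/y\}^{1/2}\,\frac{dy}y=4 .$$

By (4.3), $\int|v_a|^{-1}|\zeta-b|^{-1}d\sigma\le C$. Summing over $a,b\in Z$ gives $\int|G|\mu_Z\,d\sigma\le C\lambda N^2$, and (4.2) is proved.

Let $\nu_Z$ be the probability measure proportional to $|\Omega|\mu_Z\,d\sigma$. Starting from $H_0:=H$, choose a symbol $g_k$ of $H_k$ with $\|g_k\|_\infty=\|H_k\|$, and put $H_{k+1}:=\Gamma((1-\Omega)g_k)$. Each $H_k$ has the pole list $Z$. By Lemma 2.1 and (4.2), $\|H_{k+1}\|\le\|H_k\|/2$. Hence $e:=\Omega\sum_kg_k$ is a symbol of $H$, and $|e|\le2\|H\||\Omega|$. ∎

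We now choose $t$ by prescribing the mean values of the functions $\pi_i$. The norm of a measure is its total variation.

**LEMMA 4.3.** (i) *For every probability vector $\varphi$ on $F$ and every probability measure $\nu$ on $\mathbb T$ there is exactly one probability vector $t$ with*

$$\int\pi_i\,d\nu=\varphi_i\qquad(i\in F).\tag{4.5}$$

*It has the same support as $\varphi$ and depends continuously on $(\varphi,\nu)$.*

(ii) *Let $\varphi$ and $\nu$ be affine functions of a parameter in an open interval, with all $\varphi_i>0$. Then $t$ is continuously differentiable, and*

$$\sum_i\int|\dot\pi_i|\,d\nu\le(\#F)^2\Big(\sum_i|\dot\varphi_i|+\|\dot\nu\|\Big).$$

*Proof.* (i) Equation (4.5) forces $t_i=0$ exactly when $\varphi_i=0$. For existence and uniqueness we may therefore assume that all $\varphi_i>0$. Write $t_i=e^{\tau_i}/\sum_je^{\tau_j}$. Then (4.5) says that $\tau$ is a critical point of

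$$\int\log\Big(\sum_ie^{\tau_i}Q_i\Big)d\nu-\sum_i\varphi_i\tau_i .$$

This function is unchanged when a constant vector is added to $\tau$. It is bounded below by $\max_i\tau_i-\sum\varphi_i\tau_i-\text{const}$. Its Hessian is the quadratic form

$$\xi\mapsto\frac12\sum_{i,j}c_{ij}(\xi_i-\xi_j)^2,\qquad c_{ij}:=\int\pi_i\pi_j\,d\nu>0 .$$

So, modulo constant vectors, it is coercive and strictly convex, and it has exactly one critical point. Continuity, also on the boundary of the simplex, follows from uniqueness and compactness, since (4.5) is continuous in $(t,\varphi,\nu)$.

(ii) Differentiability follows from the implicit function theorem. We have $\dot\pi_i=\sum_j\pi_i\pi_j(\dot\tau_i-\dot\tau_j)$, and hence

$$\sum_jc_{ij}(\dot\tau_i-\dot\tau_j)=b_i:=\dot\varphi_i-\int\pi_i\,d\dot\nu .$$

Suppose $\dot\tau_i>\dot\tau_j$, and sum these equations over the set $I:=\{k\mid\dot\tau_k\ge\dot\tau_i\}$. The terms with both indices in $I$ cancel, and the remaining terms are non-negative. Therefore

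$$c_{ij}(\dot\tau_i-\dot\tau_j)\le\sum_{k\in I}b_k\le\sum_k|\dot\varphi_k|+\|\dot\nu\| .$$

Since $\sum_i\int|\dot\pi_i|\,d\nu\le\sum_{i,j}c_{ij}|\dot\tau_i-\dot\tau_j|$, the assertion follows. ∎

## 5. Construction and Continuity Properties of Ψ

**THEOREM 5.1.** *Let $n\ge1$, and let the scalars be real or complex. There is a mapping $\Psi:\mathfrak H\to X$ such that, for all $H,H'\in\mathfrak H$,*

$$\|H-\Psi(H)\|\le125\,d(H),\qquad\|\Psi(H)-\Psi(H')\|\le(2n)^A\|H-H'\|,$$

*where $A$ is an absolute constant.*

*Proof.* Steps 1–3 produce a mapping with these estimates whose values are complex Hankel matrices of rank at most $n$. Step 4 deals with real scalars.

*Step 1: A partition of unity.* For each $\delta=2^k$, $k\in\mathbb Z$, intersect the cells of Proposition 3.2 with the set $\{\delta/2\le d<\delta\}$. The non-empty intersections form a partition $(Y_i)$ of $\mathfrak H\setminus X$. Let $\delta_i$ be the value of $\delta$ belonging to $Y_i$. Choose $R_i\in X$ within distance $\delta_i$ of some point of $Y_i$, and choose a pole list $Z_i$ of $R_i$ of length $n$. In the real case, take $Z_i$ invariant under conjugation. Put

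$$\psi_i(H):=\max\{0,\ 1-4K_0\operatorname{dist}(H,Y_i)/\delta_i\}.$$

If $\psi_i(H)>0$, then

$$\tfrac45d(H)<\delta_i<4d(H),\qquad\|H-R_i\|\le\tfrac{25}4\delta_i\le25\,d(H).\tag{5.1}$$

For a given $H$, this leaves at most three values of $\delta_i$. For each of them, Proposition 3.2 allows at most $K_0$ indices with $\psi_i(H)>0$. So at most $3K_0$ of the numbers $\psi_i(H)$ are positive. For $H\notin X$ at least one of them equals $1$, and we define

$$\varphi_i(H):=\frac{(\psi_i(H)-3/4)_+}{\sum_j(\psi_j(H)-3/4)_+},\qquad F_\lambda(H):=\{i\mid\psi_i(H)>\lambda\}\quad(0<\lambda\le1/2).$$

*Step 2: Definition of $\Psi$.* For every finite non-empty set $F$ of indices, apply Lemma 4.2 to the list $Z_F$. Fix the resulting measure $\nu_F$ and symbols $e_{ij}^F$ of $R_i-R_j$ for $i,j\in F$. For $H\notin X$ put, omitting the argument $H$,

$$\bar R:=\sum_j\varphi_jR_j,\qquad\nu:=2\int_0^{1/2}\nu_{F_\lambda}\,d\lambda,\qquad e_i:=2\int_0^{1/2}\sum_j\varphi_je_{ij}^{F_\lambda}\,d\lambda\quad(i\in F_{1/2}).$$

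The sums run over the support of $\varphi$, and the integrals are finite convex combinations. The function $e_i$ is a symbol of $R_i-\bar R$. We have $F_{1/2}\subset F_\lambda$, and $Z_{F_\lambda}$ has length at most $3nK_0$. Thus (5.1) and Lemma 4.2 give

$$\|e_i\|_\infty\le100\,d(H),\qquad|e_i|\,\mu_{F_{1/2}}\,d\sigma\lesssim d(H)\,d\nu.\tag{5.2}$$

Let $t$ solve (4.5) for these $\varphi$ and $\nu$, let $\pi_i$ be given by (4.1), and define

$$\Psi(H):=\bar R+\Gamma\Big(\sum_i\pi_ie_i\Big).\tag{5.3}$$

For $H\in X$ put $\Psi(H):=H$.

If $g$ is a symbol of $\bar R$, then $g_i:=g+e_i$ is a symbol of $R_i$, and $\Psi(H)=\Gamma(\sum\pi_ig_i)$. By Lemma 4.1(i), $\Psi(H)$ has rank at most $n$. By (5.1) and (5.2), $\|H-\Psi(H)\|\le125\,d(H)$.

*Step 3: The Lipschitz estimate.* Let $d_0:=d(H)>0$ and $\|H-H'\|\le d_0/(40K_0)$. We mark the objects belonging to $H'$ by a prime. We have $\frac{39}{40}d_0\le d(H')\le\frac{41}{40}d_0$. By (5.1), every index with $\psi_i>0$ or $\psi_i'>0$ has $\delta_i\ge d_0/2$. Hence

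$$|\psi_i-\psi_i'|\le\frac{8K_0\|H-H'\|}{d_0}\le\frac15,\qquad D:=\sum_i|\psi_i-\psi_i'|\lesssim\frac{\|H-H'\|}{d_0}.$$

In particular, the union $F$ of the supports of $\varphi$ and $\varphi'$ is contained in $F_{1/2}\cap F_{1/2}'$.

The denominator in the definition of $\varphi_i$ is at least $1/4$, and the set of $\lambda$ with $F_\lambda\ne F_\lambda'$ has measure at most $D$. Using also $\bar R'-\bar R=\sum(\varphi_j'-\varphi_j)(R_j-H)$, we obtain, for $i\in F$,

$$\sum_j|\varphi_j'-\varphi_j|\le8D,\qquad\|\nu'-\nu\|\le4D,\qquad\|\bar R'-\bar R\|+\|e_i'-e_i\|_\infty\le Cd_0D.\tag{5.4}$$

Interpolate $\varphi$, $\nu$, $\bar R$, and $e_i$ $(i\in F)$ affinely in $\theta\in[0,1]$ between their values at $H$ and at $H'$. Then $e_i^\theta$ is a symbol of $R_i-\bar R^\theta$, and (5.2) gives

$$|e_i^\theta|\,\mu_F\,d\sigma\lesssim d_0\,d\nu^\theta.\tag{5.5}$$

Define $\pi_i^\theta$ and $\Psi^\theta$ from these data by (4.5) and (5.3). By Lemma 4.3, $\Psi^\theta$ is a continuous path from $\Psi(H)$ to $\Psi(H')$. It is differentiable for $0<\theta<1$, with

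$$\dot\Psi^\theta=(\bar R'-\bar R)+\Gamma\Big(\sum_i\pi_i^\theta(e_i'-e_i)\Big)+\Gamma\Big(\sum_i\dot\pi_i^\theta e_i^\theta\Big).$$

By (5.4), the first two terms have norm at most $Cd_0D$. Since $\sum\dot\pi_i^\theta=0$, the last sum is unchanged if we add one and the same symbol of $\bar R^\theta$ to all $e_i^\theta$. This turns them into symbols of the $R_i$, so Lemma 4.1(ii) applies. Together with (5.5), Lemma 4.3(ii), and (5.4), it gives

$$\Big\|\Gamma\Big(\sum_i\dot\pi_i^\theta e_i^\theta\Big)\Big\|\le12n\sum_i\int|\dot\pi_i^\theta|\,|e_i^\theta|\,\mu_F\,d\sigma\lesssim d_0\sum_i\int|\dot\pi_i^\theta|\,d\nu^\theta\lesssim d_0D .$$

Consequently $\|\Psi(H)-\Psi(H')\|\lesssim\|H-H'\|$.

Now let $H,H'$ be arbitrary. If the segment between them misses $X$, then $d$ has a positive minimum on it, and the same estimate follows by subdivision. If the segment contains some $R\in X$, then

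$$\|\Psi(H)-R\|\le126\|H-R\|,\qquad\|\Psi(H')-R\|\le126\|H'-R\|,$$

and hence $\|\Psi(H)-\Psi(H')\|\le126\|H-H'\|$.

*Step 4: Real scalars.* For $g\in L^\infty(\mathbb T)$ put $g^*(z):=\overline{g(\bar z)}$. The entrywise real part of $\Gamma(g)$ is $\Gamma((g+g^*)/2)$. In the real case $\pi_i^*=\pi_i$, and $(g_i+g_i^*)/2$ is again a symbol of $R_i$. By Lemma 4.1(i), the real part of $\Psi(H)$ has rank at most $n$. Taking real parts does not increase operator norms, so we may replace $\Psi$ by its real part. ∎

## 6. Construction and Continuity Properties of Φ

In this section we take $S=[-1,1]$, which is no restriction. Let $m\ge n-1$ and $l:=m-n+1\ge0$. For $x\in C(S)$ put $\tilde x(z):=x((z+\bar z)/2)$ on $\mathbb T$. Its Fourier coefficients $c_k(x)=c_{-k}(x)$ are real. Define the real Hankel matrix

$$H_x:=(c_{l+j+k}(x))_{j,k\ge0}=\Gamma(z^{l-1}\tilde x).$$

Then $\|H_x\|\le\|x\|_\infty$, and $H_x=0$ if and only if $x\in\mathcal P_{l-1}$.

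**LEMMA 6.1.** (i) *We have $x\in\mathcal R_{m,n}$ if and only if $\operatorname{rank}H_x\le n$.*

(ii) *There is a linear mapping $T$ from the bounded real Hankel matrices of finite rank into $C(S)$ such that $H_{TH}=H$ and $\|TH\|_\infty\le4\operatorname{rank}(H)\,\|H\|$.*

*Proof.* (i) By Section 2, $H_x$ has rank at most $n$ if and only if there is an even, strictly positive trigonometric polynomial $Q$ of degree at most $n$ such that

$$z^nQ\,z^{l-1}\tilde x=z^mQ\tilde x\in\mathbb H^\infty .$$

Since $Q\tilde x$ is real and even, this means that $Q\tilde x$ is a cosine polynomial of degree at most $m$.

(ii) Put

$$(TH)(\cos\theta):=\sum_{k\ge0}\omega_{l+k}\,h_k\cos(l+k)\theta,$$

where $\omega_0=1$ and $\omega_j=2$ for $j\ge1$. The numbers $h_k$ are the entries of the diagonal and the first superdiagonal of $H$. Therefore $\sum|h_k|\le2\|H\|_1\le2\operatorname{rank}(H)\|H\|$. ∎

The hypothesis $m\ge n-1$ is used in part (ii). For $l<0$, the entries of $H_x$ satisfy additional relations coming from $c_k=c_{-k}$, and $\Psi$ need not preserve them.

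For the polynomial part we use a known argument with the Steiner point; compare [11], and [1] for near-best mappings onto subspaces.

**LEMMA 6.2.** *There is a mapping $\Pi:C(S)\to\mathcal P_{l-1}$ with Lipschitz constant at most $9l^{3/2}$ such that $\|x-\Pi(x)\|_\infty\le2\operatorname{dist}(x,\mathcal P_{l-1})$.*

*Proof.* We may assume $l\ge1$. Put $e(x):=\operatorname{dist}(x,\mathcal P_{l-1})$ and consider the compact convex sets

$$W(x):=\{p\in\mathcal P_{l-1}\mid\|x-p\|_\infty\le2e(x)\}.$$

Let $\eta:=\|x-y\|_\infty>0$ and $p\in W(x)$, and let $p_0$ be a best approximation to $y$. Then $\|y-p\|_\infty\le2e(y)+3\eta$. With $\theta:=3\eta/(e(y)+3\eta)$, the polynomial $(1-\theta)p+\theta p_0$ lies in $W(y)$. Its distance from $p$ is at most $\theta(3e(y)+3\eta)\le9\eta$. So $W$ is $9$-Lipschitz in the Hausdorff metric.

By John's theorem, the norm of $\mathcal P_{l-1}$ is within a factor $\sqrt l$ of a Euclidean norm. In an $l$-dimensional Euclidean space, the Steiner point of a compact convex set belongs to the set and is $l$-Lipschitz in the Hausdorff metric. Let $\Pi(x)$ be the Steiner point of $W(x)$. ∎

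**THEOREM 6.3.** *Let $n\ge1$ and $m\ge n-1$. There is a mapping $\Phi:C(S)\to\mathcal R_{m,n}$ which is near-best with factor $Cn$ and has Lipschitz constant at most $(2n)^A(m-n+2)^{3/2}$. Here $A$ and $C$ are absolute constants.*

*Proof.* Take the mapping $\Psi$ of Theorem 5.1 for real scalars, and define

$$\Phi_0(x):=T\Psi(H_x),\qquad\Phi(x):=\Phi_0(x)+\Pi(x-\Phi_0(x)).$$

Then $H_{\Phi(x)}=\Psi(H_x)$, so $\Phi(x)\in\mathcal R_{m,n}$ by Lemma 6.1(i).

A difference of two elements of $X$ has rank at most $2n$. By Lemma 6.1(ii),

$$\|\Phi_0(x)-\Phi_0(y)\|_\infty\le8n\|\Psi(H_x)-\Psi(H_y)\|\lesssim\|x-y\|_\infty .$$

With Lemma 6.2 this gives the Lipschitz estimate.

Let $r\in\mathcal R_{m,n}$. Then $H_r\in X$, so $\|\Psi(H_x)-H_r\|\le126\|x-r\|_\infty$. Hence

$$\|\Phi_0(x)-TH_r\|_\infty\le1008\,n\|x-r\|_\infty .$$

Since $r-TH_r\in\mathcal P_{l-1}$, we obtain

$$\|x-\Phi(x)\|_\infty\le2\operatorname{dist}(x-\Phi_0(x),\mathcal P_{l-1})\le2(1008n+1)\|x-r\|_\infty .$$

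Take the infimum over $r$. ∎

*Remark.* For $m\ge n$ the theorem also applies to weighted and one-sided problems of the form considered in [3]. Let $\gamma\ge0$ be continuous on $\{-1,1\}\times S$, with $\gamma(-1,\cdot)\ge\gamma_0>0$. The problem is to minimize $z$ over $(r,z)\in\mathcal R_{m,n}\times\mathbb R$ subject to $\eta(r(s)-x(s))\le\gamma(\eta,s)z$ for all $(\eta,s)$. With $\varepsilon(x):=\|x-\Phi(x)\|_\infty$, the pair

$$\big(\Phi(x)-\varepsilon(x),\ 2\varepsilon(x)/\gamma_0\big)$$

is feasible and is a Lipschitz function of $x$. Every feasible pair satisfies $E_{m,n}(x)\le\|\gamma\|_\infty z$. So the value of the displayed pair is at most $2Cn\|\gamma\|_\infty/\gamma_0$ times the infimum.

## 7. On the Smallest Possible Factor

In this section we take $S=[0,1]$. The letter $c$ denotes constants depending only on $m$ and $n$.

**LEMMA 7.1.** *Let $r\in\mathcal R_{m,n}$, $L\ge4$, and $0<\alpha\le\beta\le1/L$.*

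(i) *If $r$ has no pole in $\alpha/L<|z|<\beta L$, then $|r(\alpha)-r(\beta)|\le c\|r\|_\infty/L$.*

(ii) *If $r$ has no pole in $|z|>\alpha/L$ and $r(\infty)=0$, then $|r(\alpha)|\le c\|r\|_\infty/L$.*

*Proof.* Write $r=p/q$ in lowest terms. Suppose that $\rho\le1$ and that $q$ has no zero in $\rho/2<|z|<2\rho$. On the ring $3\rho/4\le|z|\le\rho$, the modulus of each linear factor of $q$ varies by a factor of at most $6$. Hence $|p|\le c\|r\|_\infty|q(\rho)|$ on $[3\rho/4,\rho]$. By rescaling and the equivalence of norms on $\mathcal P_m$, such a bound also holds on the circle $|z|=\rho$. Thus $|r|\le c\|r\|_\infty$ on this circle.

Apply this with $\rho=2\alpha/L$ and $\rho=\beta L/2$. Let $a_0$ be the constant term of the Laurent series of $r$ between the two circles. Cauchy's estimates give

$$|r(s)-a_0|\le2c\|r\|_\infty\sum_{k\ge1}(2/L)^k\qquad(\alpha\le s\le\beta).$$

This proves (i). In case (ii) we have $a_0=0$. ∎

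**THEOREM 7.2.** *Let $n\ge1$ and $m\ge n-1$. Let $\Phi$ be a uniformly continuous mapping of the closed unit ball of $C(S)$ into $\mathcal R_{m,n}$ which is near-best with factor $\kappa$. Then $\kappa\ge n+1$ if $m\ge n$, and $\kappa\ge2n+1$ if $m=n-1$.*

*Proof.* Fix $\varepsilon>0$, and choose $\eta>0$ such that $\|x-y\|_\infty\le\eta$ implies $\|\Phi(x)-\Phi(y)\|_\infty\le\varepsilon$. Let $\Delta$ be the simplex of probability vectors $t=(t_0,\dots,t_n)$. Let $\Delta'\subset\Delta$ be a finite $\eta$-net for the $\ell^1$-norm, and put $N:=\#\Delta'$. Choose $L>4(n+1)$ so large that $2/L\le\varepsilon$ and $c(1+\kappa)/L\le\varepsilon$, with $c$ from Lemma 7.1. Define

$$b_j:=L^{-2(nN+1)(j+1)}\quad(-1\le j\le n+1),\qquad u_j(s):=\frac{b_j}{s+b_j}\quad(0\le j\le n),$$

and put $x_t:=\sum t_ju_j$ and $r_t:=\Phi(x_t)$. Then $\|r_t\|_\infty\le1+\kappa$. Every $r_t$ is within $\varepsilon$ of some $r_{t'}$ with $t'\in\Delta'$.

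The functions $r_t$, $t\in\Delta'$, have at most $nN$ poles altogether. Hence, for $j=0,\dots,n+1$, there is an $s_j>0$ such that the ring $s_j/L<|z|<s_jL$ lies in $b_j<|z|<b_{j-1}$ and contains none of these poles. We have $u_k(s_j)\le1/L$ for $k\ge j$, and $u_k(s_j)\ge1-1/L$ for $k<j$. Define the functionals

$$J_j(x):=x(s_{j+1})-x(s_j)\qquad(0\le j\le n),$$

except that for $m=n-1$ we put $J_0(x):=x(s_1)$. In both cases

$$|J_j(x_t)-t_j|\le2/L,\qquad\sum_jJ_j(x_t)\ge1-2/L.\tag{7.1}$$

We claim that

$$\min_j|J_j(r_t)|\le3\varepsilon\qquad(t\in\Delta).\tag{7.2}$$

It suffices to obtain the bound $\varepsilon$ for $t\in\Delta'$. If $m\ge n$, one of the $n+1$ rings $s_{j+1}<|z|<s_j$ contains no pole of $r_t$, and Lemma 7.1(i) applies. If $m=n-1$, the same argument works unless each of the rings with $1\le j\le n$ contains a pole. In that case $r_t$ has exactly $n$ poles, all in $|z|\le s_1/L$, and $r_t(\infty)=0$. Then Lemma 7.1(ii) gives $|J_0(r_t)|\le\varepsilon$. This proves the claim.

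If $t$ lies on the boundary of $\Delta$, then $x_t\in\mathcal R_{n-1,n}$, and so $r_t=x_t$. Consider the continuous mapping $f$ of $\Delta$ into its affine hull with the components

$$f_j(t):=J_j(r_t)+\frac1{n+1}\Big(1-\sum_kJ_k(r_t)\Big).$$

By (7.1), on the boundary we have $|f_j(t)-t_j|\le4/L<1/(n+1)$. So the linear homotopy between $f$ and the identity avoids the barycenter there. By the homotopy invariance of Brouwer's degree, $f(t)$ is the barycenter for some $t\in\Delta$.

For this $t$ all the numbers $J_j(r_t)$ are equal. From (7.1) and (7.2) we get

$$\sum_jJ_j(x_t-r_t)\ge1-(3n+4)\varepsilon.\tag{7.3}$$

The sum telescopes. It is at most $2\kappa E_{m,n}(x_t)$ if $m\ge n$, and at most $\kappa E_{m,n}(x_t)$ if $m=n-1$.

It remains to estimate $E_{m,n}(x_t)$. Put $u_{-1}:=1$ and $u_{n+1}:=0$, so that $0\le u_{j+1}\le u_j\le u_{j-1}\le1$. Replacing $u_j$ in $x_t$ by $(u_{j-1}+u_{j+1})/2$ changes $x_t$ by at most $t_j/2$. The resulting function lies in $\mathcal R_{n,n}$, and for $j\ge1$ it lies in $\mathcal R_{n-1,n}$. Omitting the term $t_0u_0$ also gives an element of $\mathcal R_{n-1,n}$. Hence

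$$E_{m,n}(x_t)\le\min_j\frac{t_j}2\le\frac1{2(n+1)}\qquad(m\ge n),$$

$$E_{n-1,n}(x_t)\le\min\Big\{t_0,\frac{t_1}2,\dots,\frac{t_n}2\Big\}\le\frac1{2n+1}.$$

Insert these bounds in (7.3) and let $\varepsilon\to0$. ∎

**COROLLARY 7.3.** *Let $n\ge1$ and $m\ge n-1$.*

(i) *The infimum of the factors of uniformly continuous near-best mappings $C(S)\to\mathcal R_{m,n}$ lies between $n+1$ and $Cn$. The same holds for Lipschitz mappings.*

(ii) *The set $\mathcal R_{m,n}$ is a Lipschitz retract of $C(S)$. The infimum of the Lipschitz constants of the retractions lies between $n$ and $(2n)^A(m-n+2)^{3/2}$.*

*Proof.* Combine Theorems 6.3 and 7.2 with the remark after Definition 1.1. ∎
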